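\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}

\title{Learning Matrix Product States in an Unknown Order:\\ An Algorithm for Short-Range States and a Lower Bound for Narrow Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product state (MPS) on $n$ qubits with bond dimension $D$ can be learned in time $\mathrm{poly}(n,D)$ when the order of the qubits is given. We study what it costs not to know the order.

We give an algorithm for short-range states: those with decaying correlations and a frustration-free parent Hamiltonian that has few low-energy states on every interval. It runs in polynomial time for gapped chains of this kind with constant range and gap. It learns the output of a two-layer circuit of $w$-qubit gates on a ring in time $n^{O(w)}$, for $w=O(\log n)$ and constant accuracy. The order need not be identifiable.

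The exponent $w$ is optimal for \emph{narrow} learners. These may apply any circuit to a constant number of copies at a time, but keep only $n^{1-\Omega(1)}$ bits and $c\log D\log n$ qubits from each batch. The standard disentangling algorithms are narrow. We prove unconditionally that narrow learners need $n^{\Omega(\log D)}$ copies for $C\le\log D\le n^{1/4}$, which is superpolynomial at $D=n$. The reason is that randomly ordered MPS can form state designs of any constant order with error $n^{-\Theta(\log D)}$, whereas a known order forces error $\Omega(D^{-4})$.
\end{abstract}

\section{Introduction}

We consider the following family of states.

\begin{definition}[Shuffled MPS]
An $n$-qubit pure state is in $\mathrm{MPS}(D)$ if its amplitudes are $\Tr[A^{[1]}_{i_1}\cdots A^{[n]}_{i_n}]$ for $D\times D$ matrices $A^{[j]}_i$. It is a \emph{shuffled} $\mathrm{MPS}(D)$ if it belongs to $\mathrm{MPS}(D)$ after some permutation of the qubits.
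\end{definition}

The permutation adds only $n\log n$ bits to the description, and anyone who holds that description can still simulate the state efficiently. A learner, however, has to discover which qubits are neighbors. This situation arises whenever the layout of a device does not reflect the entanglement of its state, as with molecular orbitals or all-to-all hardware.

With a known order, MPS learning is well developed. Cramer et al.~\cite{CPF} disentangle the qubits one at a time. Lin, Chia and Hung~\cite{LCH} disentangle blocks in parallel along a tree, which gives logarithmic depth and $\widetilde O(n^3)$ copies. Agnostic and proper versions appear in~\cite{BBK,CC}. All of these algorithms begin with a block of qubits that is known to have low rank.

Caro, McHugh and Strelchuk~\cite{CMS} treat other known networks and pose the problem of finding the network from copies. Cohen~\cite{Coh} determines the number of copies needed to recover a hidden tree under a gap promise. A hidden tensor-product decomposition can be found in polynomial time when the factors are sufficiently entangled~\cite{BGW}. If time is unlimited, classical shadows~\cite{HKP} and a search over a net learn any shuffled MPS from $\mathrm{poly}(n,D)$ copies. These results leave the following question.
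\begin{center}
\emph{Is low entanglement enough for efficient learning, or must the learner know where it is low?}
\end{center}

\paragraph{Our results.}
For short-range states (Definition~\ref{def:sr}) the order can be dispensed with. Theorem~\ref{thm:alg} learns them with no promise that the geometry is identifiable, and in polynomial time for gapped chains with constant parameters.

The exponent of the running time grows with $\log D$, and for narrow learners (Definition~\ref{def:narrow}) it must. Theorem~\ref{thm:design} constructs shuffled MPS that imitate Haar-random states with error $n^{-\Omega(\log D)}$. Theorem~\ref{thm:narrow} deduces a lower bound on copies, and Theorem~\ref{thm:ld} gives a low-degree bound for single-copy measurements with long outcomes. We do not prove hardness against every polynomial-time algorithm, and our algorithm does not cover MPS with long-range correlations.

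\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem}&\textbf{Known order}&\textbf{Unknown order (this work)}\\\hline
Gapped chains of Corollary~\ref{cor:alg}(b), time&$\mathrm{poly}(n)$~\cite{CPF,LCH}&$\mathrm{poly}(n)$\\\hline
Two-layer states, time&$\mathrm{poly}(n,2^w)$~\cite{CPF,LCH}&$n^{O(w)}$\\\hline
Two-layer states, copies for narrow learners&$\mathrm{poly}(n,2^w)$~\cite{CPF,LCH}&$n^{\Theta(w)}$\\\hline
Least error of a $2$-design in $\mathrm{MPS}(D)$&$\Omega(D^{-4})$&$n^{-\Theta(\log D)}$\\\hline
\end{tabular}
\caption{Accuracy and batch size are constant, and $w$ and $\log D$ lie between a large constant and $O(\log n)$.}
\end{table}

Logarithms are in base $2$. We write $\psi=\ket\psi\!\bra\psi$, and $\psi_S$ for the marginal on $S$.

\section{An algorithm for MPS learning in an unknown order}

\begin{definition}[Short-range state]\label{def:sr}
Let $r,\lambda\ge1$ be integers and let $\gamma\in(0,1]$. A pure state $\psi$ is \emph{$(r,\lambda,\gamma,\delta)$-short-range} if its qubits can be placed on a ring so that the following hold.
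\begin{enumerate}
\item[(S1)] If $S,S'$ are at distance more than $\lambda$ and $|S|+|S'|\le r$, then $\|\psi_{S\cup S'}-\psi_S\otimes\psi_{S'}\|_1\le\delta$.
\item[(S2)] There are at most $n$ projectors that annihilate $\ket\psi$, each acting on an arc of at most $r$ qubits. For every proper arc $I$, the sum $H_I$ of those whose arcs lie in $I$ has, as an operator on $I$, at most $4^r$ eigenvalues below $\gamma$.
\end{enumerate}
\end{definition}

By (S2), such a state is a shuffled $\mathrm{MPS}(4^r)$. The learner knows the parameters but neither the ring nor the projectors.

\begin{theorem}\label{thm:alg}
Let $\epsilon\in(0,1)$ and $\delta=\gamma\epsilon/(50rn^2)$. Given copies of an $(r,\lambda,\gamma,\delta)$-short-range state, Algorithm~\ref{alg} outputs, with probability at least $2/3$, a tree tensor network of fidelity at least $1-\epsilon$. It uses single-copy measurements with one-bit outcomes. Its time and number of copies are at most
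\[
n^{O(r)}\cdot\min\bigl\{2^{O(r^2\lambda)},\ n^{O(\lambda)}2^{O(r\lambda)}\bigr\}\cdot\mathrm{poly}(1/(\gamma\epsilon)).
\]
\end{theorem}

A \emph{two-layer state of width $w$} is prepared from $\ket{0^n}$ by two layers of disjoint gates, each acting on at most $w$ consecutive qubits of an unknown ring.

\begin{corollary}\label{cor:alg}
(a) Two-layer states of width $w$ can be learned in time $n^{O(w)}2^{O(w^2)}\mathrm{poly}(1/\epsilon)$.

(b) Fix $r$ and $\gamma$. Suppose that $\psi$ satisfies (S2) on an unknown ring with at most one projector per arc, and is the unique ground state of their sum, with gap at least $\gamma$. Then $\psi$ can be learned in time $\mathrm{poly}(n/\epsilon)$.
\end{corollary}

Arbitrarily weak bonds make the true order impossible to recover, so the algorithm looks for any tree whose cuts have small approximate rank. Suppose that, away from a few qubits, no small correlated set crosses a cut $(A,A^c)$. Then the product $\psi_A\otimes\psi_{A^c}$ nearly satisfies all but a few terms of the unknown Hamiltonian. This confines it to a small subspace, which bounds the Schmidt rank. Finding such cuts is a graph problem, solved by the separator recursion of Robertson and Seymour~\cite{RS} or by a treewidth algorithm~\cite{Kor}. The last stage is tree disentangling as in~\cite{LCH,CMS}. The proofs are in Appendix~\ref{app:alg}.

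\begin{algorithm}[h]
\caption{Learning a short-range state in an unknown order}\label{alg}
\begin{algorithmic}[1]
\State For each set $S$ of at most $r$ qubits, find a density matrix $\hat\psi_S$ with $\|\hat\psi_S-\psi_S\|_1\le\delta$.
\State Call $S$ \emph{linked} if $\|\hat\psi_S-\hat\psi_{S_1}\otimes\hat\psi_{S_2}\|_1>4\delta$ for every partition of $S$ into two nonempty sets.
\State Call $Z$ a \emph{separator} for $A$ if every linked set disjoint from $Z$ lies in $A$ or in $A^c$.
\State Find a binary tree on the qubits in which the leaf set of each node has a separator of size at most $z$, where $z$ is the bound of Lemma~\ref{lem:tree}. Set $K=(2\cdot4^r)^{z+1}$.
\State At each leaf $A$ set $P_A=I$.
\For{each internal node $A$ with children $A_1,A_2$, from the bottom up}
\State With $P=P_{A_1}\otimes P_{A_2}$, estimate $P\psi_AP$ on the range of $P$ to trace-norm error $\delta$.
\State Let $P_A\preceq P$ project onto the top (at most) $K$ eigenvectors of the estimate. At the root keep one.
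\EndFor
\State \Return the state selected at the root.
\end{algorithmic}
\end{algorithm}

\section{Lower bounds and hardness for shuffled MPS}

The main step is a design theorem. Its error is relative on every event whose probability is not extremely small.

\begin{theorem}\label{thm:design}
For each $\kappa\in(0,1/2]$ there are $c,C>0$ such that the following holds for large $n$. Let $T\le n^{1/3}$ and $C\log(2T)\le\log D\le n^{1/3}$. There is an integer $w\le\log D$, depending only on $T$ and $D$, such that if $w$ divides $n$, some distribution $\nu$ on shuffled $\mathrm{MPS}(D)$ satisfies
\[
\bigl|\E_\nu\Tr(M\psi^{\otimes T})-\E_{\rm Haar}\Tr(M\psi^{\otimes T})\bigr|
\le\xi\bigl(\E_{\rm Haar}\Tr(M\psi^{\otimes T})+2^{-n^{1-\kappa}}\bigr)
\]
for all $0\preceq M\preceq I$, where $\xi=n^{-c\log D/\log(2T)}$. The distribution is supported on two-layer states of width $w$, and $\E_\nu\psi=I/2^n$.
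\end{theorem}

\begin{proof}[Proof sketch]
Take a chain of maximally entangled pairs and encode each node in an error-correcting code. Rotate every physical site at random and shuffle the sites. The code cancels \emph{exactly} every correlation that meets a block in at most $k\asymp\log D/\log(2T)$ sites. A surviving correlation involves more than $k$ sites, and shuffling spreads it over $n^{\Omega(k)}$ possible locations. The rotations reduce the $T$-copy state to a combination of copy permutations. We show that after shuffling this is the Haar moment, times a small low-degree correction, plus an exponentially small remainder. Appendices~\ref{app:ens} and~\ref{app:design} contain the proof.
\end{proof}

Hiding a code by permuting its coordinates is familiar from classical cryptography~\cite{BHW}. Expansions in copy permutations are standard for random circuits, including the low-depth designs of~\cite{SHH}. Our moment estimate plays the role that hypercontractivity plays for hidden hypermatching~\cite{VY}. Designs have been used before to prove statistical-query and low-degree lower bounds~\cite{AHS,CGHQ}.

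\begin{definition}[Narrow learner]\label{def:narrow}
A \emph{$(t,B,a)$-narrow learner} has unlimited classical and quantum memory and unlimited computation. In each step it chooses a quantum instrument, possibly by measuring its memory. The instrument acts on $t$ fresh copies and returns at most $B$ bits and $a$ qubits, which the learner may keep indefinitely.
\end{definition}

There is no restriction on circuit depth, ancillas or adaptivity. The exact-MPS algorithms of~\cite{CPF,LCH} need only a success flag and $O(\log D)$ qubits from each copy. They are therefore narrow, even when they measure the retained blocks jointly.

\begin{theorem}\label{thm:narrow}
For each $\kappa\in(0,1/2]$ there are $c,C>0$ such that the following holds for large $n$, for $t\le n^{1/4}$, and for $C\log(2t)\le\log D\le n^{1/4}$. Put $g=c\log D/\log(2t)$. For every $(t,n^{1-\kappa},g\log n)$-narrow learner with $N$ steps, there is a shuffled $\mathrm{MPS}(D)$ on which its output has expected fidelity at most
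\[
2^{-n/2}+Nn^{-g}.
\]
This state is a two-layer state of width at most $\log D$. The output may be any quantum state.
\end{theorem}

For $D=n$ the bound is superpolynomial for every batch size $t=n^{o(1)}$. Some restriction on outcome length is necessary, because classical shadows have $n$-bit outcomes. Combining Theorem~\ref{thm:narrow} with Corollary~\ref{cor:alg}(a) gives a tight bound.

\begin{corollary}
Fix $t$ and $\kappa$, and let $w=O(\log n)$ exceed a large constant. Learning two-layer states of width $w$ to fidelity $1/2$, with probability $2/3$, takes $n^{\Theta(w)}$ copies for the narrow learners of Theorem~\ref{thm:narrow} with $D=2^w$.
\end{corollary}

Long outcomes do not help if they are combined only a few at a time.

\begin{theorem}\label{thm:ld}
Take $\nu,T,\xi$ from Theorem~\ref{thm:design}. Measure $N$ copies with any fixed single-copy POVMs. Let $F$ be a sum of functions that each depend on at most $T$ outcomes, and let the subscript $0$ refer to maximally mixed copies. Then
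\[
|\E_\nu F-\E_0F|\le(NT)^T\,\xi\,\sqrt{\mathrm{Var}_0F}.
\]
\end{theorem}

For $D=n$ and $N=\mathrm{poly}(n)$, the factor on the right is negligible up to a degree $T=\Omega(\log n/\log\log n)$. Finally, the exponent in Theorem~\ref{thm:design} is optimal for constant $T\ge2$.

\begin{proposition}\label{prop:tight}
Let $n$ be large and $1\le\log D\le n^{1/3}$. There is a two-copy test whose acceptance probability on every shuffled $\mathrm{MPS}(D)$ exceeds its Haar average by $n^{-O(\log D)}$. For a known order the excess can be made $\Omega(D^{-4})$.
\end{proposition}

Theorems~\ref{thm:narrow} and~\ref{thm:ld} and Proposition~\ref{prop:tight} are proved in Appendix~\ref{app:lb}.

\subsection{Discussion and open questions}

The hard states have no long-range correlations and are unique ground states of gapped commuting Hamiltonians. They are easy to learn once the order is revealed. The constants in the construction are large and have not been optimized. Three questions remain.
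\begin{itemize}
\item \textbf{Computational hardness.} Pseudorandom states need $\omega(\log n)$ entanglement across any fixed balanced cut~\cite{ABF}. Can shuffled MPS of polynomial bond dimension, whose low-entanglement cuts are secret, be pseudorandom under a standard assumption?
\item \textbf{Long-range correlations.} Can every shuffled MPS of constant bond dimension be learned in polynomial time?
\item \textbf{Batch size.} Is the loss of $\log(2T)$ in the exponent necessary?
\end{itemize}

\appendix

\section{Background}

We write $\tau$ for the normalized trace. In Appendices~\ref{app:design} and~\ref{app:lb}, $\|A\|_p=\tau(|A|^p)^{1/p}$ for $1<p<\infty$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always the usual trace and operator norms.

\paragraph{Copy permutations.}
For $\pi\in S_T$, let $|\pi|$ be $T$ minus the number of cycles. On $(\mathbb C^d)^{\otimes T}$ we have $\tau(\pi)=d^{-|\pi|}$. For $y\ge0$,
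\begin{equation}\label{eq:cyc}
\sum_{\pi\in S_T}y^{|\pi|}=\prod_{j<T}(1+jy)\le e^{T^2y/2}.
\end{equation}
On $T$ copies of several sites, a \emph{string} $\vec\pi=\bigotimes_i\pi_i$ permutes the copies of site $i$ by $\pi_i$. Let $\cost(A)$ be the least $\ell_1$ norm of the coefficients in an expansion of $A$ in strings. Then $\|A\|_\infty\le\cost(A)$.

\begin{lemma}\label{lem:twirl}
Let $\rho$ be a state on $T$ copies of $h$ sites of dimension $d\ge T^2$. Let $\rho'$ be its average under $\bigotimes_iU_i^{\otimes T}$ for independent Haar-random $U_i$. Then
$\cost(d^{Th}\rho')\le e^{2hT^2/d}\sum_{\vec\pi}|\Tr(\vec\pi\rho)|$.
\end{lemma}
\begin{proof}
By Schur--Weyl duality, $d^{Th}\rho'$ is a combination of strings. Its coefficient vector $v$ solves $G^{\otimes h}v=(\Tr(\vec\pi^{-1}\rho))_{\vec\pi}$, where $G_{\pi\sigma}=d^{-|\pi^{-1}\sigma|}$. By~\eqref{eq:cyc}, $\|G-I\|_{\ell_1\to\ell_1}\le e^{T^2/(2d)}-1\le0.65\,T^2/d$. The Neumann series gives $\|G^{-1}\|_{\ell_1\to\ell_1}\le e^{2T^2/d}$.
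\end{proof}

\paragraph{Components.}
Let $\mathcal E_i$ take the normalized partial trace over all copies of site $i$ and put the identity there. Define
\[
A_S=\prod_{i\in S}(\mathrm{id}-\mathcal E_i)\prod_{i\notin S}\mathcal E_i\,(A).
\]
The components $A_S$ are mutually orthogonal and sum to $A$. Each acts only on $S$, and $\mathcal E_iA_S=0$ for $i\in S$. We call $|S|$ its \emph{degree}. For the pure states $\psi$ and $\beta$, a subscript continues to denote a marginal.

\begin{fact}[\cite{Kor}]\label{fact:tw}
Given an $n$-vertex graph of treewidth at most $h$, a tree decomposition of width at most $2h+1$ can be found in time $2^{O(h)}n$.
\end{fact}

\section{Correctness of Algorithm~\ref{alg}}\label{app:alg}

Assume that every estimate has its stated accuracy. The distances in Step~2 are then accurate to $3\delta$. By (S1), a linked set cannot be split into two parts at distance more than $\lambda$. A set that is not linked is within $7\delta$ of the product of its marginals across some partition.

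Let $\tail_K(\rho)$ be the sum of all but the $K$ largest eigenvalues of $\rho$.

\begin{lemma}\label{lem:rank}
If $A$ has a separator of size at most $z$, and $K=(2\cdot4^r)^{z+1}$, then $\tail_K(\psi_A)\le21nr\delta/\gamma$.
\end{lemma}
\begin{proof}
Add a qubit if necessary to make the separator $Z$ nonempty. Put $\omega=\psi_A\otimes\psi_{A^c}$.

Let $W$ be a set of at most $r$ qubits disjoint from $Z$. Repeatedly splitting sets that are not linked shows that $\psi_W$ is within $7r\delta$ of a product over linked sets. Each of these lies in $A$ or in $A^c$. Comparing marginals gives $\|\psi_W-\omega_W\|_1\le21r\delta$. Hence every projector in (S2) whose arc avoids $Z$ has expectation at most $21r\delta$ in $\omega$.

Removing $Z$ leaves at most $|Z|$ arcs $I$. Let $\Pi_I$ be the spectral projector of $H_I$ below $\gamma$, and let $\Pi$ be the tensor product of these with the identity on $Z$. Then $\Pi$ has rank at most $K$, and
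\[
1-\Tr(\Pi\omega)\le\sum_I\Tr(H_I\omega)/\gamma\le21nr\delta/\gamma.
\]
Finally, $\tail_K(\psi_A)\le\tail_K(\omega)$, because any $K$ product eigenvectors of $\omega$ involve at most $K$ eigenvectors of $\psi_A$.
\end{proof}

\begin{lemma}\label{lem:tree}
Step~4 can be carried out with $z=4r\lambda+2$ in time $n^{O(r)}2^{O(r\lambda)}$, or with $z=12\lambda$ in time $n^{O(r+\lambda)}$.
\end{lemma}
\begin{proof}
\emph{First bound.} Join two qubits if they lie in a common linked set. Adjacent qubits are within distance $r\lambda$ on the ring, so this graph has treewidth at most $2r\lambda$. Apply Fact~\ref{fact:tw}. Attach each qubit as a leaf to a bag containing it, duplicating bags to keep the tree binary. Linked sets are cliques, so the bag at a node is a separator for the leaves below it.

\emph{Second bound.} Let $Y$ be any set of at least two qubits. We claim that we can find a set $A'$, with a separator $Z'$ of size at most $2\lambda$, such that both $A'$ and its complement contain at most $2|Y|/3$ elements of $Y$. Such a pair exists: take an arc containing $\lfloor|Y|/2\rfloor$ elements of $Y$, and let $Z'$ consist of the $\lambda$ qubits following each of its two cuts. To find one, enumerate $Z'$, compute the connected components of the linked sets avoiding $Z'$, and solve a subset-sum problem with weights at most $n$.

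If $Z$ is a separator for $A$, then $(Z\cap A')\cup Z'$ is a separator for $A\cap A'$. Indeed, a linked set that avoids it and meets $A\cap A'$ lies in $A'$. It therefore avoids $Z$, and so lies in $A$. The same holds for the complement of $A'$.

Start from all qubits and the empty separator. Split recursively, taking $Y$ alternately to be the current set and its current separator. Skip a split if $|Y|<2$, and discard empty parts. The splits of the first kind ensure termination. A separator of size at most $10\lambda$ grows to at most $12\lambda$ in such a split, and returns to at most $\frac23\cdot12\lambda+2\lambda=10\lambda$ in the next.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $e_A=1-\Tr(P_A\psi_A)$. Compression by a projector cannot increase $\tail_K$. The union bound and the accuracy of Step~7 therefore give
\[
e_A\le e_{A_1}+e_{A_2}+\tail_K(\psi_A)+2\delta.
\]
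At the root the tail is zero even for rank one. Summing over the tree and using Lemma~\ref{lem:rank}, the final infidelity is at most $n(21nr\delta/\gamma+2\delta)\le\epsilon$.

The range of each $P_A$ is described by a tree of isometries of size $\mathrm{poly}(K)$. Running these circuits backwards lets us estimate each entry in Step~7 by two-outcome measurements. Steps~5--9 thus cost $\mathrm{poly}(n,K,1/\delta)$, including enough repetitions to make all estimates correct with high probability. Step~1 costs $n^{O(r)}\mathrm{poly}(1/\delta)$ using Pauli observables. Lemma~\ref{lem:tree} now gives both running times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
(a) Let $U$ be the circuit. Sets at distance more than $4w$ have disjoint backward light cones, so they are independent. The projectors $U\ket1\!\bra1_vU^\dagger$ commute and annihilate the state, and each acts on an arc of at most $3w$ qubits containing $v$. An arc $I$ contains at least $|I|-6w$ of them, and each halves the dimension of the common kernel. So the state is $(3w,4w,1,0)$-short-range.

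(b) By exponential clustering~\cite{HK}, in a unique gapped ground state of a bounded finite-range Hamiltonian, connected correlations of bounded observables on constantly many sites decay exponentially with distance. Thus (S1) holds with $\lambda=O(\log(n/\epsilon))$. Use the first running time.
\end{proof}

\section{The hard ensemble}\label{app:ens}

Fix $\alpha=2^{-48}$ and set
\[
p=156+\lceil6\log T\rceil,\quad q=2^p,\quad k=\Bigl\lfloor\frac{\log D}{18p}\Bigr\rfloor,\quad\ell=6k,\quad Q=q^\ell,\quad b=18k,\quad w=bp.
\]
A \emph{site} consists of $p$ qubits, and a \emph{block} of $b$ sites. There are $m=n/p$ sites and $L=m/b$ blocks. Choose $C$ so that $k\ge16/\kappa$. Note that $x:=T^2q^{-1/3}\le\alpha/16$.

We use the three-share code of~\cite{CGL}, with each share scrambled by a linear map.

\begin{lemma}\label{lem:code}
There is an isometry $W:\mathbb C^Q\to(\mathbb C^q)^{\otimes b}$, with $P=WW^\dagger$, such that:
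\begin{enumerate}
\item[(i)] in any encoded state, any set of at most $k$ sites is maximally mixed and independent of everything outside the block;
\item[(ii)] for every string, $0\le\Tr[\vec\pi\,(P/Q)^{\otimes T}]\le q^{-\frac13\sum_i|\pi_i|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\mathbb F_Q$ with $\mathbb F_q^\ell$ and fix distinct $a_1,a_2,a_3\in\mathbb F_Q$. For $g_1,g_2,g_3\in\mathrm{GL}_\ell(\mathbb F_q)$, put $c(u,v)=(g_j(u+va_j))_{j=1}^3\in\mathbb F_q^b$. Let $\mathcal C_1=\{c(u,v)\}$ and $\mathcal C_2=\{c(u,0)\}$, and define
\[
W\ket v=Q^{-1/2}\sum_u\ket{c(u,v)}.
\]

(i) Choose the $g_j$ independently and uniformly. Each of $\mathcal C_1$ and $\mathcal C_2^\perp$ has $Q^2$ words. None has exactly one nonzero third, and at most $3Q$ have exactly two. The nonzero thirds of a word are independent uniform nonzero vectors. Such a vector has weight at most $k$ with probability at most $2^\ell q^k/Q\le Q^{-3/4}$. So the expected number of nonzero words of weight at most $k$ in the two codes is at most $2(3Q^{-1/2}+Q^{-1/4})<1$. Fix a choice with none.

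Let $|S|\le k$. Distinct words of $\mathcal C_1$ then differ outside $S$, and each coset of $\mathcal C_2$ is uniform on $S$. Hence $\Tr_{S^c}(W\ket v\!\bra{v'}W^\dagger)=\delta_{vv'}I/q^{|S|}$.

(ii) Let $Y$ be a $T\times b$ matrix with independent uniform rows in $\mathcal C_1$, and let $\pi_i$ permute column $i$. The trace equals the probability that all rows of $\vec\pi Y-Y$ lie in $\mathcal C_2$. This event is a subspace $\mathcal K$ of a space of dimension $2\ell T$ over $\mathbb F_q$.

Let $d_j$ be the sum of $|\pi_i|$ over the $j$th third, labeled so that $d_2$ is largest. The matrix $\pi_i-I$ has rank $|\pi_i|$. Consider the map $Y\mapsto\vec\pi Y-Y$ on $\mathcal K$. A word of $\mathcal C_2$ is determined by its first third, so the image has dimension at most $d_1$. A word of $\mathcal C_1$ is determined by two thirds, so the kernel has dimension at most $2\ell T-d_1-d_2$. Thus $\mathcal K$ has codimension at least $d_2\ge\frac13\sum_i|\pi_i|$.
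\end{proof}

\paragraph{Construction of $\nu$.}
\begin{enumerate}
\item Take $L$ qudits $\mathbb C^Q=\mathbb C^{\sqrt Q}\otimes\mathbb C^{\sqrt Q}$ on a line. Maximally entangle the right half of each with the left half of the next, and set the two outer halves to $\ket0$. Call this state $\beta$.
\item Apply an independent Haar-random unitary to each qudit, and encode it by $W$.
\item Apply an independent Haar-random unitary to each of the $m$ sites.
\item Permute the sites uniformly at random.
\end{enumerate}
Before Step~4, this is a two-layer state of width $w$. A prefix cut splits at most one block, whose smaller part has dimension at most $Q^{3/2}$. Its Schmidt rank is therefore at most $Q^{1/2}Q^{3/2}\le2^w\le D$. Step~3 ensures that $\E_\nu\psi=I/2^n$.

Let $R=2^{nT}\E\psi^{\otimes T}$ for the state \emph{before} Step~4.

\begin{lemma}\label{lem:comp}
We have $\cost(R)\le T!\,e^{2xm}$. For $1\le|S|\le k$ we have $R_S=0$, and for $k<s<\alpha m$,
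\[
\sum_{|S|=s}\|R_S\|_\infty\le100^s(m/s)^{s/k}.
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be $q^{bT}$ times the average of $(P/Q)^{\otimes T}$ over Step~3. By Lemma~\ref{lem:twirl}, Lemma~\ref{lem:code}(ii) and~\eqref{eq:cyc}, $\cost(\Omega)\le e^{xb}$. Encoding and averaging over Step~3 send the logical operator $\pi/Q^T$ to $\pi^{\otimes b}\Omega/q^{bT}$.

For logical strings, $\Tr(\vec\pi\beta^{\otimes T})=\prod_{j<L}Q^{-|\pi_j^{-1}\pi_{j+1}|/2}$. Let $J$ be a proper subset of the blocks, and sum this over the strings that equal the identity outside $J$. Each run of $J$ has a neighbor fixed to the identity, so by~\eqref{eq:cyc} the sum is at most $\exp(|J|T^2/(2\sqrt Q))$. For the set of all blocks, there is an extra factor $T!$. Applying Lemma~\ref{lem:twirl} to Step~2 gives
\begin{equation}\label{eq:cost}
\cost\bigl(q^{bT|J|}\,\E\psi_J^{\otimes T}\bigr)\le e^{x|J|}e^{xb|J|}\le e^{2xb|J|},
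\end{equation}
again with a factor $T!$ for the set of all blocks. This proves the first claim.

By Lemma~\ref{lem:code}(i), $R_S=0$ whenever $S$ meets some block in between $1$ and $k$ sites. Any remaining set of size $s$ lies in a union $J$ of $j=\lfloor s/k\rfloor<L$ blocks, and $bj\le18s$. The number of these sets is at most
\[
\binom Lj\binom{bj}s\le(m/s)^{s/k}(18e)^s.
\]
By~\eqref{eq:cost}, each has $\|R_S\|_\infty\le2^se^{36xs}$. Finally, $36e\cdot e^{36x}<100$.
\end{proof}

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

A bar denotes the average over permutations of the sites, so $\bar R=2^{nT}\E_\nu\psi^{\otimes T}$. Put
\[
\Gamma=\sum_{\pi\in S_T}\pi^{\otimes m},\qquad\theta=\tau(\Gamma)\in[1,1+T^2/2^n],\qquad X=\sum_{k<|S|<\alpha m}\bar R_S.
\]
Then $\Gamma/T!$ is the projector onto the symmetric subspace, and $2^{nT}\E_{\rm Haar}\psi^{\otimes T}=\Gamma/\theta$. The operator $X$ is Hermitian and traceless. It commutes with $\Gamma$, because each $\pi^{\otimes m}$ is a product unitary that commutes with $\bar R$.

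\begin{lemma}\label{lem:struct}
For large $n$, we have $\bar R=\Gamma(I+X)+E$ with $\|E\|_2\le e^{-\alpha m/2}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:comp}, $R$ has an expansion in strings whose coefficients have $\ell_1$ norm at most $\Lambda=T!\,e^{\alpha m/8}$. Since $\pi^{\otimes m}R=R$, we may take the coefficients to be invariant under left multiplication by each $\pi^{\otimes m}$.

Call a string \emph{near $\pi$} if fewer than $\alpha m$ of its entries differ from $\pi$, and \emph{mixed} if it is near no $\pi$. Then $R=\Gamma R_0+R_{\rm mix}$, where $R_0$ collects the strings near the identity and $R_{\rm mix}$ the mixed ones.

\emph{Mixed strings.} For a mixed string, some union $A$ of its classes of equal entries has $\alpha m\le|A|\le(1-\alpha)m$. Averaging over site permutations $\sigma$ is an orthogonal projection, so
\[
\bigl\|\overline{\vec\pi}\bigr\|_2^2=\E_\sigma\prod_iq^{-|\pi_i^{-1}\pi_{\sigma(i)}|}
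\le\E_\sigma q^{-|A\triangle\sigma^{-1}A|}
\le\frac{(1+1/q)^m}{\binom m{|A|}}\le e^{m/q-2\alpha m}.
\]
Hence $\|\bar R_{\rm mix}\|_2\le\Lambda e^{-7\alpha m/8}$.

\emph{Strings near $\pi\ne\mathrm{id}$.} Let $\mathcal L$ be the projection onto degrees below $\alpha m$. If $|S|<\alpha m$, such a string has at least $m/2$ nonidentity entries outside $S$. Thus $\|\vec\pi_S\|_2^2\le q^{-m}$, and $\|\mathcal L\vec\pi\|_2\le(2/q)^{m/2}\le e^{-7\alpha m/8}$.

\emph{Conclusion.} We have $\mathcal L\bar R_0=\bar R_0$ and, by Lemma~\ref{lem:comp}, $\mathcal L\bar R=I+X$. Applying $\mathcal L$ to $\bar R=\Gamma\bar R_0+\bar R_{\rm mix}$ gives $\|I+X-\bar R_0\|_2\le2\Lambda e^{-7\alpha m/8}$. Therefore
\[
\|E\|_2=\|\Gamma(\bar R_0-I-X)+\bar R_{\rm mix}\|_2\le3(T!)^2e^{-3\alpha m/4}.
\]
This suffices because $T\log T=o(m)$.
\end{proof}

Set $B=n^{-\kappa/2}m$ and $\eta=n^{-\kappa k/8}$. Since $m=\Omega(n/\log n)$, we have
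\begin{equation}\label{eq:scales}
n^{1-\kappa}+k\log n+T\log T=o(B),\qquad B=o(m).
\end{equation}

\begin{lemma}\label{lem:mom}
For large $n$, we have $\|X\|_2\le\eta$. If $Y\succeq0$ and $\|Y\|_\infty\le2^B\tau(Y)$, then $|\tau(YX)|\le\eta\,\tau(Y)$.
\end{lemma}
\begin{proof}
Let $X^{(s)}$ be the part of $X$ of degree $s$. For $|S|=s$, the component $\bar R_S$ is an average of relabeled components $R_{S'}$ over all $S'$ of size $s$. By Lemma~\ref{lem:comp},
\[
\|\bar R_S\|_\infty\le a_s:=100^s(m/s)^{s/k}(s/m)^s.
\]
Let $h=2\lceil B/s\rceil$, so that $hs\le4\max(B,s)\le m$. Expand $\tau((X^{(s)})^h)$ over tuples $(S_1,\dots,S_h)$. A term vanishes if some site lies in exactly one set, as we see by tracing out that site. In any other term, the union of the sets has size at most $u=hs/2$. The number of such terms is at most $\binom mu\binom us^h\le(16mh/s)^{hs/2}$, and each is at most $a_s^h$. Thus
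\[
2^{s/2}\|X^{(s)}\|_h\le\Bigl[1200\,(m/s)^{1/k}\sqrt{\max(B,s)/m}\Bigr]^s.
\]
For $s\le B$ the bracket is at most $1200\,n^{\kappa/16-\kappa/4}\le n^{-\kappa/8}$. For $B<s<\alpha m$ it is at most $1200\,\alpha^{1/4}<1/2$. The sum over $s>k$ is therefore at most $2n^{-\kappa(k+1)/8}+2^{1-B}\le\eta$.

The first claim follows from $\|\cdot\|_2\le\|\cdot\|_h$. The second follows from H\"older's inequality and $\|Y\|_{h/(h-1)}\le2^{B/h}\tau(Y)\le2^{s/2}\tau(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $\mu=\tau(M\Gamma)/\theta$ be the Haar acceptance probability, and put
\[
Y=\Gamma M\Gamma/T!+2^{1-B}T!\,I.
\]
Then $\|Y\|_\infty\le2\,T!\le2^B\tau(Y)$. Also $\tau(Y)=\theta\mu+2^{1-B}T!$ and $\tau(YX)=\tau(M\Gamma X)$. By Lemmas~\ref{lem:struct} and~\ref{lem:mom} and by~\eqref{eq:scales},
\[
|\tau(M\bar R)-\mu|\le(\theta-1)\mu+\eta(\theta\mu+2^{1-B}T!)+e^{-\alpha m/2}\le2\eta\bigl(\mu+2^{-n^{1-\kappa}}\bigr).
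\]
Since $k=\Theta(\log D/\log(2T))$, we can choose $c$ so that $2\eta\le\xi$.
\end{proof}

\section{Consequences for learning}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Apply Theorem~\ref{thm:design} with $T=2t$ and parameter $\kappa/2$ on $n'=w\lfloor n/w\rfloor\ge n/2$ qubits, and pad with $\ket0$'s. Put $\zeta=2^{-(n')^{1-\kappa/2}}$, and let $\rho$ be the Haar average of $\psi^{\otimes t}$ on the $n'$ qubits, padded in the same way.

\emph{One measurement.} For $0\preceq M\preceq I$, let $f(\psi)=\Tr(M\psi^{\otimes t})$ and $\mu=\Tr(M\rho)$. The function $f$ is $2t$-Lipschitz, so the Poincar\'e inequality on the sphere bounds its Haar variance by $4t^2/2^{n'}$. Applying Theorem~\ref{thm:design} to $M\otimes M$ and $M\otimes I$ gives
\[
\E_\nu(f-\mu)^2\le3\xi\mu^2+3\xi\zeta+8t^2/2^{n'}\le3\xi\mu^2+4\xi\zeta.
\]
Take square roots and sum over the outcomes of a POVM with at most $\zeta^{-1/2}$ outcomes. Its distributions on $\psi^{\otimes t}$ and on $\rho$ have expected $\ell_1$ distance at most $4\sqrt\xi$. For large $n$, this covers outcomes of $n^{1-\kappa}+1$ bits.

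\emph{One instrument.} For an operator $\Delta$ on $a$ qubits, $\|\Delta\|_1\le\sum_P|\Tr(P\Delta)|$, where $P$ ranges over the $4^a$ Pauli operators. Measuring $P$ after an instrument $\mathcal I$ adds one bit to its outcome. Choose the constant in $g$ so that $4^a\le\xi^{-1/4}$ for $a\le g\log n$. Then
\[
\E_\nu\|\mathcal I(\psi^{\otimes t})-\mathcal I(\rho)\|_1\le4^a\cdot4\sqrt\xi\le4\xi^{1/4}\le n^{-g}.
\]

\emph{All steps.} Replace the batches by $\rho$ one at a time, starting with the first. When batch $i$ is replaced, the memory and the choice of the $i$th instrument are independent of $\psi$. Each replacement therefore changes the output by at most $n^{-g}$ in expected trace norm. After all replacements the output is independent of $\psi$, so its expected fidelity is at most $2^{-n'}$. The bound thus holds on average over $\nu$, and hence for some state in its support.
\end{proof}

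\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Fix a set of at most $T$ copies, and add trivial measurements to make the number exactly $T$. Let $\{M_y\}$ be the resulting product POVM, and define $\phi_A(y)=\tau(M_yA)/\tau(M_y)$. The likelihood ratio of these outcomes is $\phi_{\bar R}$. By Cauchy--Schwarz, $\E_0|\phi_A|^2\le\|A\|_2^2$.

The permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Mar}. Decomposing the factors of $M_y$ into rank-one terms gives $1\le\phi_\Gamma\le T!$. Since $\E_0\phi_\Gamma=\theta$, we have $\E_0(\phi_\Gamma-1)^2\le T!\,(\theta-1)$. By Lemmas~\ref{lem:struct} and~\ref{lem:mom},
\[
\sqrt{\E_0(\phi_{\bar R}-1)^2}\le\sqrt{T!\,(\theta-1)}+T!\,\eta+e^{-\alpha m/2}\le T!\,\xi.
\]
Under the product distribution of the null outcomes, $F-\E_0F$ is an orthogonal sum of at most $N^T$ mean-zero functions, each of at most $T$ outcomes. Apply Cauchy--Schwarz to each function and then to their sum.
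\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $s=\lceil2\log D\rceil+1$. Any $s$ qubits that are consecutive in the hidden order have a marginal of rank at most $D^2$, and hence of purity at least $2^{1-s}$. So $\sum_{P\ne I}\Tr(P\psi)^2\ge1$, where the sum is over the Pauli operators on these qubits.

Choose uniformly one of the at most $(4n)^s$ nonidentity Pauli operators of weight at most $s$. Measure it on two copies, and accept if the outcomes agree. A shuffled MPS is accepted with probability at least $\frac12+\frac12(4n)^{-s}$, while the Haar average is $\frac12+\frac12(2^n+1)^{-1}$. If the order is known, choose the Pauli operator on a fixed arc of $s$ qubits, which replaces $(4n)^{-s}$ by $4^{-s}=\Omega(D^{-4})$.
\end{proof}

\end{document}
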